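# A Short Proof for Decentralized Single-Timescale Actor Critic on Zero-Sum Two-Player Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Guo, Fu, Yang and Wang (2021) that decentralized linear actor critic has total optimality gap $\mathcal O(\sqrt K)$ after $K$ iterations on a zero-sum two-player stochastic game. We give a one-paragraph proof of a stronger conclusion: the gap is exactly zero. The reason is that the zero approximation error assumption, imposed on both players, forces all policy pairs to have the same action-value function. The proof needs no analysis of the actor, the critic or the samples. We also prove the original bound, with the original sample size, when the assumption is imposed on the first player only and the gap can be positive. In both results the approximation error must vanish under the evaluation distribution, which the original proof also uses. A three-state example shows that the theorem is false without this reading.

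## 1. Introduction

In a zero-sum stochastic game (Shapley, 1953), two players with opposite objectives jointly control a Markov chain. A learning algorithm is decentralized if neither player observes the other's actions. Guo et al. (2021) propose such an algorithm, in which each player keeps a critic that is linear in features of the state and of its own action. Their main result, Theorem 4.6, bounds the total optimality gap by $\mathcal O(\sqrt K)$.

Their proof splits the gap into three terms and unrolls two recursions into products of transition operators. It then controls these by a mirror descent inequality, changes of measure and matrix concentration. We show that the theorem needs none of these steps.

**Contribution.** (1) We prove the theorem by a fixed-point argument (§5.1). The action-value function of uniform play lies in both players' critic classes. It therefore depends on neither action and solves the Bellman equation of every policy pair. (2) To cover the case where this collapse does not occur, we prove the same bound under the assumption for player 1 alone (§5.2), by one average and one scalar recursion. (3) We show that the printed assumption has to be read as the original proof uses it (§B).

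**Related work.** The analysis of Guo et al. (2021) is close to the single-agent analyses of Scherrer et al. (2015), Geist et al. (2019) and Fu et al. (2020). Its assumptions are discussed by Sayin et al. (2021). Cui et al. (2023) and Wang et al. (2023) study completeness assumptions in which the other players' actions are averaged out. The closest observation to ours is in Appendix D of Wang et al. (2023), where averaged completeness for all policies is argued to make a game "essentially tabular". We use the standard fact that a nonempty closed set preserved by a contraction contains its fixed point. We are not aware of an earlier statement of Theorem 4.4.

Our second proof is assembled from known ideas. Splitting the gap at the critic's target and propagating the Bellman residual come from Scherrer et al. (2015) and Geist et al. (2019), and both appear in Guo et al. (2021). Liu et al. (2025) and Chen et al. (2026) measure the one-sided residual by a scalar in finite Markov decision processes. Averaging the value iterates appears in Azar et al. (2012), Vieillard et al. (2020) and Liu et al. (2025). Lemma 5.1 is the usual three-point argument (Chen & Teboulle, 1993). We prove all of these steps below.

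**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The closed Euclidean ball of radius $R$ about the origin of $\mathbb R^d$ is $\mathcal B$, and $\Pi_R$ is the projection onto it. The norm of $L^\infty(\rho)$ is $\|\cdot\|_\infty$.

## 2. Background

The game has state space $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$, transition kernel $\mathcal P$, reward $r$ with $|r|\le r_{\max}$, and discount factor $\gamma\in[0,1)$. A pair of stationary policies has action-value function

$$
Q^{\pi^1,\pi^2}(s,a^1,a^2)=(1-\gamma)\,\mathbb E_{\pi^1,\pi^2}\Big[\sum_{t\ge0}\gamma^t r(s_t,a^1_t,a^2_t)\,\Big|\,(s_0,a_0^1,a_0^2)=(s,a^1,a^2)\Big]
$$

and stationary state-action distribution $\rho_{\pi^1,\pi^2}$.

### 2.1. Bellman Operators

For a bounded function $f$, let $[\mathbb P^{\pi^1,\pi^2}f](s,a^1,a^2)$ be the mean of $f(s',b^1,b^2)$, where $s'\sim\mathcal P(\cdot\,|\,s,a^1,a^2)$ and the actions $b^p\sim\pi^p(\cdot\,|\,s')$ are drawn independently. The operator

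$$
\mathbb T^{\pi^1,\pi^2}f=(1-\gamma)r+\gamma\,\mathbb P^{\pi^1,\pi^2}f
$$

fixes $Q^{\pi^1,\pi^2}$. We regard a function of $(s,a^p)$ as a function of $(s,a^1,a^2)$. For such a function the other player's next action is irrelevant:

$$
\text{if } f=f(s,a^p),\text{ then }\mathbb T^{\pi^1,\pi^2}f\text{ depends on the policies only through }\pi^p. \tag{2.1}
$$

In this case we write it as $\mathbb T_p^{\pi^p}f$. These are the operators (2.3) and (2.4) of Guo et al. (2021). Their output is a function of the state and of both current actions.

### 2.2. Minimax Equilibrium

Player 1 maximizes and player 2 minimizes. Let $(\pi_*^1,\pi_*^2)$ be a minimax equilibrium and $Q^*=Q^{\pi^1_*,\pi^2_*}$. Given policies $\pi_k^1$ of player 1, let $\widetilde\pi_k^2$ be a best response to $\pi_k^1$. The total optimality gap under a state-action distribution $\rho$ is

$$
\mathcal L(K)=\mathbb E_\rho\Big[\sum_{k=0}^K\big(Q^*-Q^{\pi^1_{k+1},\widetilde\pi^2_{k+1}}\big)\Big].
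$$

## 3. Algorithm

We recall Algorithm 3 of Guo et al. (2021) with the parameters $T=m=\eta=1$ of their theorem.

### 3.1. Linear Approximation

Player $p\in\{1,2\}$ has features $\phi^p(s,a^p)\in\mathbb R^d$ and critic class

$$
\mathcal F_p=\{\phi^p(s,a^p)^\top\omega:\omega\in\mathcal B\}.
$$

A policy is *energy-based* if $\pi^p(a\,|\,s)\propto\exp(\phi^p(s,a)^\top\theta)$ for some $\theta$, where the temperature is absorbed into $\theta$. The uniform policy $u^p$ is the case $\theta=0$.

Write $q_k=(\phi^1)^\top\omega_k$ for the critic of player 1. The algorithm starts from $\pi^1_0=u^1$ and some $\omega_0\in\mathcal B$.

**Actor update for player 1.** For a parameter $\beta>0$,

$$
\pi^1_{k+1}(a\,|\,s)\propto\pi^1_k(a\,|\,s)\exp\big(q_k(s,a)/\beta\big),\qquad 0\le k\le K. \tag{3.1}
$$

Player 2 then produces an energy-based policy $\pi^2_{k+1}$, by a rule that plays no role below. Let $\rho_{k+1}=\rho_{\pi^1_{k+1},\pi^2_{k+1}}$.

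**Critic update for player 1.** For $0\le k<K$, draw two fresh batches of $N$ independent samples from $\rho_{k+1}$. Extend each sample of the second batch by a next state $s'$ and an action $b^1\sim\pi^1_{k+1}(\cdot\,|\,s')$. Let $\widehat\Sigma$ be the average of $\phi^1(\phi^1)^\top$ over the first batch. Let $\widehat v$ be the average of $\big((1-\gamma)r+\gamma q_k(s',b^1)\big)\phi^1(s,a^1)$ over the second. Set

$$
\omega_{k+1}=\Pi_R(\widehat\Sigma^{-1}\widehat v).
$$

If $\widehat\Sigma$ is singular, $\omega_{k+1}$ may be any point of $\mathcal B$.

## 4. Theoretical Results

The assumptions are numbered as in Guo et al. (2021).

**Assumption 4.1** (Concentration Coefficient). For every $k\ge1$ and any $k$ policy pairs, the distribution $\rho\,\mathbb P^{\pi^1_1,\pi^2_1}\cdots\mathbb P^{\pi^1_k,\pi^2_k}$ has a density with respect to $\rho$. If $c(k)$ is the supremum of the $L^\infty(\rho)$ norms of these densities, then $C_\rho=(1-\gamma)^2\sum_{k\ge1}k\gamma^kc(k)<\infty$.

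By the case $k=1$, changing $f$ on a $\rho$-null set changes $\mathbb P^{\pi^1,\pi^2}f$ only on a $\rho$-null set. Hence $\mathbb T^{\pi^1,\pi^2}$ is a monotone $\gamma$-contraction of $L^\infty(\rho)$, and $Q^{\pi^1,\pi^2}$ is its unique fixed point there.

**Assumption 4.2** (Zero Approximation Error). For $p\in\{1,2\}$, every energy-based pair $(\pi^1,\pi^2)$ and every $q\in\mathcal F_p$, there is $w\in\mathcal B$ such that

$$
[\mathbb T_p^{\pi^p}q](s,a^1,a^2)=\phi^p(s,a^p)^\top w \tag{4.1}
$$

almost everywhere under $\rho_{\pi^1,\pi^2}$ and under $\rho$.

The printed assumption says that the mean squared error in (4.1) under $\rho_{\pi^1,\pi^2}$ has infimum zero over $w\in\mathcal B$. This infimum is attained, so the two forms agree whenever $\rho\ll\rho_{\pi^1,\pi^2}$. That is the case, for example, in a finite game that is irreducible under uniform play.

In general, §A.2 of Guo et al. (2021) uses (4.1) as an identity of functions and integrates it against $\rho$. Our form follows from that identity. If (4.1) is required only under the stationary distributions, the theorem is false (§B).

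**Assumption 4.3** (Well-conditioned Feature). For $p\in\{1,2\}$, we have $\|\phi^p\|_2\le1$ everywhere, and $\mathbb E_{\rho_k}[\phi^p(\phi^p)^\top]\succeq\lambda_*I$ for all $k\in[K]$, where $\lambda_*>0$.

### 4.1. Main Theorem

Theorem 4.6 of Guo et al. (2021) takes $K$ sufficiently large, $\beta=\sqrt K$, $N=\Omega(KC_\rho^2\log^2(Kd)/\lambda_*^2)$ and $\delta\in(0,1)$. It asserts that under the three assumptions, with probability at least $1-\delta$,

$$
\mathcal L(K)\le\mathcal O\Big(\frac{\sqrt K\log(|\mathcal A^1|/\delta)}{(1-\gamma)^2}\Big). \tag{4.2}
$$

As in their proof, the implied constant may depend on $r_{\max}$ and $R$. The following theorem contains this assertion.

**Theorem 4.4.** Under Assumptions 4.1–4.3, any two policy pairs have the same action-value function $\rho$-almost everywhere. Consequently $\mathcal L(K)=0$ for all $K,N,\beta$ and every realization of the samples, and (4.2) holds.

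The original proof invokes Assumption 4.2 only for $p=1$. Under that weaker hypothesis the gap can be positive. An example is a one-state game with a nonconstant reward $r(a^1)$, indicator features, $0<\gamma<|\mathcal A^1|^{-1/2}$ and $R$ large. The next theorem covers this setting as well.

**Theorem 4.5.** Suppose that Assumption 4.1 holds, and that Assumptions 4.2 and 4.3 hold for $p=1$. For $K,N\ge1$, $\beta>0$ and $\delta\in(0,1)$, let

$$
\varepsilon=\frac{(r_{\max}+4R)\big(1+\sqrt{2\log(2K/\delta)}\big)}{\lambda_*\sqrt N}.
$$

Then, with probability at least $1-\delta$,

$$
\mathcal L(K)\le\frac{\gamma\beta\log|\mathcal A^1|}{1-\gamma}+\frac{\gamma(4R+3K\varepsilon)}{(1-\gamma)^2}. \tag{4.3}
$$

In particular, (4.2) holds for the choices of $\beta$ and $N$ above.

Neither theorem addresses the different assumption in which the opponent's current action is averaged out of (4.1).

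## 5. Proofs

Throughout this section, functions are compared as elements of $L^\infty(\rho)$.

### 5.1. Proof of Theorem 4.4

Let $Q=Q^{u^1,u^2}$ be the action-value function of uniform play. Each class $\mathcal F_p$ contains $0$ and is closed, being a continuous image of the compact ball $\mathcal B$. By (2.1) and (4.1), the contraction $\mathbb T^{u^1,u^2}$ maps each $\mathcal F_p$ into itself. Therefore

$$
Q=\lim_{n\to\infty}(\mathbb T^{u^1,u^2})^n\,0\ \in\ \mathcal F_1\cap\mathcal F_2 .
$$

Now let $(\pi^1,\pi^2)$ be any policy pair, energy-based or not. Applying (2.1) first with $Q\in\mathcal F_1$ and then with $Q\in\mathcal F_2$ gives

$$
\mathbb T^{\pi^1,\pi^2}Q=\mathbb T^{\pi^1,u^2}Q=\mathbb T^{u^1,u^2}Q=Q .
$$

By uniqueness of the fixed point, $Q^{\pi^1,\pi^2}=Q$. Every term of $\mathcal L(K)$ therefore vanishes. $\square$

This completes the proof of the main theorem. The rest of the section concerns only the weaker hypothesis.

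### 5.2. Proof of Theorem 4.5

Let $y_k=\mathbb T_1^{\pi^1_{k+1}}q_k$ be the target of the critic update, and put $\Lambda=\beta\log|\mathcal A^1|$. Both $q_k$ and $y_k$ lie in $\mathcal F_1$, so their norms are at most $R$. We need one fact about each update.

**Lemma 5.1.** For $0\le k\le K$ we have $\mathbb T_1^{\pi_k^1}q_k\le y_k$. Moreover, $\sum_{k=0}^K(\mathbb T_1^{\pi_*^1}q_k-y_k)\le\gamma\Lambda$.

**Lemma 5.2.** With probability at least $1-\delta$, we have $\|q_{k+1}-y_k\|_\infty\le\varepsilon$ for all $0\le k<K$.

The lemmas are proved in §A.1 and §A.2. We work on the event of Lemma 5.2.

For $\mathbb T=\mathbb T^{\pi^1,\pi^2}$ and a constant $c\ge0$, we have

$$
\begin{aligned}
\mathbb Tf\le f+c\quad&\Longrightarrow\quad Q^{\pi^1,\pi^2}\le\mathbb Tf+\gamma c/(1-\gamma),\\
f\le\mathbb Tf+c\quad&\Longrightarrow\quad\mathbb Tf\le Q^{\pi^1,\pi^2}+\gamma c/(1-\gamma).
\end{aligned} \tag{5.1}
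$$

To see this, apply $\mathbb T^j$ to the hypothesis, which turns $c$ into $\gamma^jc$, and telescope over $j\ge1$.

**The targets are nearly optimal on average.** Let $n=K+1$, $\bar q=n^{-1}\sum_{k=0}^Kq_k$ and $\mathbb T_*=\mathbb T^{\pi^1_*,\pi^2_*}$. Since $\mathbb T_*$ is affine, Lemma 5.1 gives the first inequality in

$$
n\,\mathbb T_*\bar q\le\sum_{k=0}^Ky_k+\gamma\Lambda\le n\bar q+\gamma\Lambda+2R+K\varepsilon .
$$

The second uses $y_k\le q_{k+1}+\varepsilon$ for $k<K$, and $y_K\le q_0+2R$. The first line of (5.1) now yields

$$
nQ^*\le n\,\mathbb T_*\bar q+\frac{\gamma(\gamma\Lambda+2R+K\varepsilon)}{1-\gamma}\le\sum_{k=0}^Ky_k+\frac{\gamma(\Lambda+2R+K\varepsilon)}{1-\gamma}. \tag{5.2}
$$

**Each policy nearly attains its target.** Let $b_k=\|(q_k-y_k)_+\|_\infty$, so that $b_0\le2R$. For $k<K$ we have $q_k\le q_{k+1}+b_k+\varepsilon$. Applying $\mathbb T_1^{\pi^1_{k+1}}$ and then Lemma 5.1 gives $y_k\le y_{k+1}+\gamma(b_k+\varepsilon)$. Since $q_{k+1}\le y_k+\varepsilon$, it follows that

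$$
b_{k+1}\le\gamma b_k+2\varepsilon,\qquad\text{and so}\qquad\sum_{k=0}^Kb_k\le\frac{2R+2K\varepsilon}{1-\gamma}.
$$

By (2.1), $y_k=\mathbb T^{\pi^1_{k+1},\widetilde\pi^2_{k+1}}q_k$. The second line of (5.1), with $f=q_k$ and $c=b_k$, therefore gives

$$
\sum_{k=0}^K\big(y_k-Q^{\pi^1_{k+1},\widetilde\pi^2_{k+1}}\big)\le\frac{\gamma(2R+2K\varepsilon)}{(1-\gamma)^2}. \tag{5.3}
$$

Adding (5.2) and (5.3) and integrating against $\rho$ proves (4.3).

**The parameters.** A density has mean one, so $c(k)\ge1$ and $C_\rho\ge\gamma$. Suppose that $K\ge3$ and $N\ge c_0KC_\rho^2\log^2(Kd)/\lambda_*^2$ for a constant $c_0>0$. Then $\log(Kd)\ge1$ and $\sqrt{2\log(2K)}\le2\log(Kd)$, so

$$
\gamma K\varepsilon\le(r_{\max}+4R)\sqrt{K/c_0}\,\big(3+\sqrt{2\log(1/\delta)}\big).
$$

With $\beta=\sqrt K$, this turns (4.3) into (4.2) when $|\mathcal A^1|\ge2$. When $|\mathcal A^1|=1$, player 1 has a single policy and $\mathcal L(K)=0$. $\square$

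## A. Proofs of Lemmas

These lemmas are used only for Theorem 4.5.

### A.1. Proof of Lemma 5.1

Fix a state and drop the player index. By (3.1), $q_k-\beta\log(\pi_{k+1}/\pi_k)$ is constant in the action. Since $\mathrm{KL}(\pi_{k+1}\|\pi_k)\ge0$, every distribution $\pi$ on $\mathcal A^1$ satisfies

$$
\langle q_k,\pi-\pi_{k+1}\rangle=\beta\Big\langle\log\frac{\pi_{k+1}}{\pi_k},\,\pi-\pi_{k+1}\Big\rangle\le\beta\,\mathrm{KL}(\pi\|\pi_k)-\beta\,\mathrm{KL}(\pi\|\pi_{k+1}).
$$

For $\pi=\pi_k$, the right side is nonpositive. For $\pi=\pi_*$, its sum over $k$ is at most $\beta\,\mathrm{KL}(\pi_*\|u^1)\le\Lambda$. Integrating over the next state and multiplying by $\gamma$ gives both claims. $\square$

### A.2. Proof of Lemma 5.2

McDiarmid's inequality (1989) states the following. If a function $F$ of $N$ independent variables changes by at most $c$ when one variable changes, then $\Pr(F>\mathbb EF+t)\le\exp(-2t^2/(Nc^2))$.

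Take $F=\|N^{-1}\sum_iX_i-\mathbb EX_1\|_2$, where the $X_i$ are i.i.d. Euclidean vectors of norm at most $B$. Then $c=2B/N$ and $\mathbb EF\le(\mathbb EF^2)^{1/2}\le B/\sqrt N$. With probability at least $1-\delta/(2K)$, we thus have

$$
F\le B\alpha,\qquad\alpha=\big(1+\sqrt{2\log(2K/\delta)}\big)/\sqrt N. \tag{A.1}
$$

Fix $k<K$ and condition on everything that precedes the two batches defining $\omega_{k+1}$. Choose $w\in\mathcal B$ with $y_k=(\phi^1)^\top w$ as in (4.1), and let $\Sigma=\mathbb E_{\rho_{k+1}}[\phi^1(\phi^1)^\top]$. Then $\mathbb E\widehat\Sigma=\Sigma$ and $\mathbb E\widehat v=\Sigma w$. Apply (A.1) to both averages, using the Frobenius norm for matrices. With conditional probability at least $1-\delta/K$,

$$
\|\widehat\Sigma-\Sigma\|_{\mathrm F}\le\alpha,\qquad\|\widehat v-\Sigma w\|_2\le(r_{\max}+R)\alpha .
$$

Let $D=\|\omega_{k+1}-w\|_2\le2R$. If $\alpha<\lambda_*$, then $\widehat\Sigma\succeq(\lambda_*-\alpha)I$. Since $\Pi_R$ is nonexpansive and fixes $w$,

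$$
(\lambda_*-\alpha)D\le\|\widehat v-\widehat\Sigma w\|_2\le(r_{\max}+2R)\alpha .
$$

If $\alpha\ge\lambda_*$, the same inequality holds because its left side is nonpositive. Adding $\alpha D\le2R\alpha$ gives $D\le(r_{\max}+4R)\alpha/\lambda_*=\varepsilon$. Finally, $\|q_{k+1}-y_k\|_\infty\le D$ because $\|\phi^1\|_2\le1$. A union bound over $k$ finishes the proof. $\square$

## B. The Reading of Assumption 4.2

We show that (4.2) fails if (4.1) is required only under the stationary distributions.

Take $\gamma\in(0,1)$, $\mathcal S=\{-1,0,1\}$, $\mathcal A^1=\{0,1\}$, a single action for player 2, and $\phi^p(s,a^p)=s$. At $s=\pm1$, the reward is $0$ and the next state is uniform on $\{-1,1\}$. At $s=0$, the reward is $a^1$ and the next state is uniform on $\{0,1\}$.

Under every policy pair, the stationary state distribution is uniform on $\{-1,1\}$. On these two states $\mathbb T_p^{\pi^p}q=0$ for every linear $q$, so (4.1) holds there with $w=0$. Assumption 4.3 holds with $\lambda_*=1$. Assumption 4.1 holds for the uniform distribution $\rho$, with $c(k)\le6$.

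If player 1 chooses action $1$ at state $0$ with probability $x$, then the action value at that state is

$$
(1-\gamma)a^1+\frac{\gamma(1-\gamma)x}{2-\gamma}.
$$

The optimal policy has $x=1$. Every energy-based policy has $x=1/2$, because the features ignore the action. State $0$ has mass $1/3$ under $\rho$, so every run of the algorithm has

$$
\mathcal L(K)=\frac{\gamma(1-\gamma)}{6(2-\gamma)}\,(K+1).
$$

This is linear in $K$, so (4.2) fails under that reading.
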